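\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\sX}{\mathcal X}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\Res}{\mathsf R}

\title{Signal processes for which common and independent constraints give the same Dynkin game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the players of a zero-sum Dynkin game may stop only on receiving a signal. Hobson, Liang and Wang showed that, for Poisson signals and ordered payoffs, it makes no difference whether the players share one signal process or hold independent copies of it. We determine all signal processes with this property. Fix any diffusion with transition densities, a starting point and a discount rate. Then the two constraints give the same value for all ordered, time-homogeneous payoffs if and only if the signal process has independent increments. No moment, stationarity or Markov assumption is made on the signals. For Brownian motion the characterisation remains true when signals are private. We also determine how far the equivalence can fail. For every signal process and all payoffs in $[0,1]$, the values under the common and the independent constraint satisfy $\frac12(v^C)^2\le v^I\le 1-\frac12(1-v^C)^2$, and the attainable pairs are dense in this region.
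\end{abstract}

\noindent\textbf{Key words.} Zero-sum Dynkin game, common constraint, independent constraint, characterisation of the Poisson process, compensator.

\noindent\textbf{AMS subject classifications.} 60G40, 60G55, 91A05.

\section{Introduction}

In a zero-sum Dynkin game the \textsc{sup} player selects a stopping time $\tau$ and the \textsc{inf} player a stopping time $\sigma$. The \textsc{inf} player then pays $L_\tau$ if $\tau\le\sigma$, and $U_\sigma$ otherwise. These games go back to Dynkin \cite{Dynkin} and Neveu \cite{Neveu}, and the classical theory is developed under the order condition $L\le U$.

Dupuis and Wang \cite{DW} proposed restricting an optimal stopper to the event times of a Poisson process; Lange and Ralph \cite{LR} give a recent general treatment. In a game the restriction can be imposed through one signal process serving both players, as in Liang and Sun \cite{LS1}, or through an independent process for each player, as in Liang and Sun \cite{LS2} and Lempa and Saarinen \cite{LeSa}. Prompted by an example in \cite{LS2}, Hobson, Liang and Wang \cite{HLW} compared these two models, which they call the common and the independent constraint. For payoffs $L_t=e^{-rt}l(X_t)$ and $U_t=e^{-rt}u(X_t)$ driven by a diffusion $X$, they identified the payoffs for which the two games have the same solution. In particular, the solutions always agree under the order condition. Signals which are not Poisson have been studied for a single stopper by Menaldi and Robin \cite{MR} (renewal signals), Saarinen and Taipale \cite{ST} (Erlang signals) and Dekker et al \cite{DLSV} (general arrivals). We know of no comparison of the two constraints for such signals.

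In this paper we keep the order condition and vary the signal process. We ask: for which point processes $N$ does the value $v^C$ of the game with one shared copy of $N$ always equal the value $v^I$ of the game with two independent copies? The answer (Theorem~\ref{thm:main}) is that $N$ must have independent increments, and that this suffices. Among processes with no fixed signal times, the equivalence found in \cite{HLW} therefore characterises the Poisson processes. More is true: if $N$ does not have independent increments, then no common signal process, whatever its law, reproduces the values of the independent game.

Necessity would be easy if the payoffs could be arbitrary functions of time, because the values would then reveal the probability that $N$ avoids a given set of times. In the setting of \cite{HLW} the payoffs depend on time only through one fixed diffusion and one fixed discount rate, and information is lost. Indeed, we exhibit a diffusion and a non-Poisson renewal process under which every game with the common constraint has exactly its Poisson value. Our proof therefore does not try to recover the law of $N$. Instead we perturb a game which is symmetric between the players, and use the second variation of the value to show that neither player is ever more likely than the other, after discounting, to receive the next signal. We then show that two independent copies of $N$ can be balanced in this way only if the compensator of $N$ is deterministic. There is a loose analogy with the converses \cite{GM,MW} of the principle that Poisson arrivals see time averages \cite{Wolff}.

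We next ask how different the two values can be. Theorem~\ref{thm:bounds} shows that $\frac12(v^C)^2\le v^I\le1-\frac12(1-v^C)^2$ for payoffs in $[0,1]$, whether ordered or not. Proposition~\ref{prop:sharp} shows that no smaller closed region will do, even for ordered payoffs. So sharing the signals can favour either player, by up to half the range of the payoffs.

Section~\ref{sec:setup} defines the games for general signals. The characterisation is proved in Section~\ref{sec:equiv} and the bounds in Section~\ref{sec:bounds}. Section~\ref{sec:examples} gives the extremal example and the renewal counterexample. Appendix~\ref{app:private} treats private signals by a different method, and Appendix~\ref{app:proofs} contains two routine proofs.

\section{Setup}\label{sec:setup}

The following assumption is in force throughout.

\begin{assumption}\label{ass:X}
$X$ is a time-homogeneous Markov process with continuous paths and infinite lifetime in an interval $\sX\subseteq\R$. It has jointly measurable transition densities $p_t(y,z)$, $t>0$, with respect to Lebesgue measure. The initial point $X_0=x$ and the discount rate $r>0$ are fixed.
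\end{assumption}

A \emph{payoff pair} consists of Borel functions $l,u:\sX\to[0,1]$. It is \emph{ordered} if $l\le u$. We set $L_t=e^{-rt}l(X_t)$, $U_t=e^{-rt}u(X_t)$, $L_\infty=U_\infty=0$ and
\[
R(\tau,\sigma)=L_\tau\1_{\{\tau\le\sigma\}}+U_\sigma\1_{\{\sigma<\tau\}},\qquad J(\tau,\sigma)=\E[R(\tau,\sigma)].
\]

A \emph{signal process} $N$ is a sequence of finite random times $0<T_1<T_2<\cdots$ with $T_n\to\infty$. We write $T_0=0$, $N_t=\#\{n\ge1:T_n\le t\}$ and $\sH_t=\sigma(N_s:s\le t)$. The mean measure $\Lambda=\sum_{n\ge1}\Prob(T_n\in\cdot)$ is not assumed to be locally finite. We use two classical facts.
\begin{itemize}
\item[(F1)] If $N$ has independent increments, then it is the superposition of a Poisson process with continuous mean function and of independent Bernoulli signals at countably many fixed times. In particular, its restrictions to disjoint Borel sets are independent. See \cite{Kingman} and \cite[Section II.4]{JS}.
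\item[(F2)] If $\E[N_t]<\infty$ for all $t$ and $N_t-\E[N_t]$ is an $(\sH_t)$-martingale, then $N$ has independent increments. This is the theorem of Watanabe \cite{Watanabe} and Br\'emaud \cite{Bremaud}. Discontinuous means are covered by \cite[Theorem II.4.15]{JS}.
\end{itemize}

The \textsc{sup} player has signal process $N^M$ and the \textsc{inf} player has $N^m$, and the pair is independent of $X$. Under the \emph{common constraint} $N^M=N^m=N$. Under the \emph{independent constraint} $N^M$ and $N^m$ are independent copies of $N$.

To treat both cases together we merge the signals, as in \cite{LS2}. Let $S_0=0$, and let $S_1<S_2<\cdots$ be the times at which at least one player has a signal. Let $\xi_n$ and $\zeta_n$ be the indicators that $S_n$ is a signal of $N^M$ and of $N^m$ respectively. Put
\[
\beta_n=e^{-r(S_n-S_{n-1})},\quad \sG_n=\sigma(S_i,\xi_i,\zeta_i:i\le n),\quad \sF_n=\sG_n\vee\sigma(X_{t\wedge S_n}:t\ge0).
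\]
The independence of $X$ and the signals has two consequences. First, $\E[Z|\sF_n]=\E[Z|\sG_n]$ for bounded $\sG_\infty$-measurable $Z$. Second, given $\sF_{n-1}\vee\sG_\infty$, the variable $X_{S_n}$ has density $p_{S_n-S_{n-1}}(X_{S_{n-1}},\cdot)$.

A strategy for the \textsc{sup} player is a time $\tau=S_\nu$, where $\nu\ge1$ is an $(\sF_n)$-stopping time with $\xi_\nu=1$ on $\{\nu<\infty\}$, and $S_\infty=\infty$. Strategies for the \textsc{inf} player are defined with $\zeta$ in place of $\xi$. Thus, as in \cite{HLW}, both players observe $X$ and all past signals. The next two lemmas are standard dynamic programming (compare \cite{Neveu,LS1,HLW}) and are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:rec}
For $n\ge1$ let $\Psi_n$ be an $\sF_n$-measurable random $1$-Lipschitz map of $[0,1]$ into itself. There is a unique adapted $[0,1]$-valued sequence $(w_n)_{n\ge0}$ with
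\begin{equation}\label{eq:rec}
w_{n-1}=\E[\beta_n\Psi_n(w_n)|\sF_{n-1}],\qquad n\ge1.
\end{equation}
If each $\Psi_n$ is $\sG_n$-measurable, then so is each $w_n$. For any adapted $[0,1]$-valued sequence $\tilde w$ and any $k\ge1$,
\begin{equation}\label{eq:stab}
|w_0-\tilde w_0|\le\E[e^{-rS_k}]+\sum_{n=1}^k\E\big|\tilde w_{n-1}-\E[\beta_n\Psi_n(\tilde w_n)|\sF_{n-1}]\big|.
\end{equation}
\end{lemma}

Given a payoff pair, define
\[
l_n=\xi_nl(X_{S_n}),\qquad u_n=\zeta_nu(X_{S_n})+1-\zeta_n,\qquad \Phi_n(w)=l_n\vee(w\wedge u_n).
\]
If the pair is ordered then
\begin{equation}\label{eq:additive}
\Phi_n(w)=w+\xi_n(l(X_{S_n})-w)^+-\zeta_n(w-u(X_{S_n}))^+.
\end{equation}

\begin{lemma}\label{lem:value}
Let $w$ solve \eqref{eq:rec} with $\Psi_n=\Phi_n$. Then the game has value $w_0$, and $(S_{\nu^*},S_{\mu^*})$ is a saddle point, where
\[
\nu^*=\inf\{n\ge1:l_n>w_n\wedge u_n\},\qquad \mu^*=\inf\{n\ge1:u_n<w_n\}.
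\]
\end{lemma}

We denote the values under the two constraints by $v^C_N(l,u)$ and $v^I_N(l,u)$, or simply by $v^C$ and $v^I$.

\section{Equivalence of the constraints for general signals}\label{sec:equiv}

\subsection{From independent increments to equivalence}

The proof in this direction adapts the thinning argument of \cite{HLW}, in which one signal process is spliced together from two.

\begin{proposition}\label{prop:suff}
Suppose that $N$ has independent increments and that $(l,u)$ is ordered. Then there is a Borel function $v:[0,\infty)\times\sX\to[0,1]$ such that, under either constraint, the sequence in Lemma~\ref{lem:value} is $w_n=v(S_n,X_{S_n})$. In particular $v^C=v^I=v(0,x)$.
\end{proposition}

\begin{proof}
Let $\Pi(t,\cdot)$ be the law of the first signal of $N$ strictly after $t$. Monotone iteration from zero gives a Borel solution of
\begin{equation}\label{eq:v}
v(t,y)=\int\Pi(t,ds)\,e^{-r(s-t)}\int p_{s-t}(y,z)\hat v(s,z)\,dz,\qquad \hat v=l\vee(v\wedge u).
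\end{equation}
Work under either constraint. Let $D=\{t:v(t,X_t)<l(X_t)\}$, and let $\tilde N$ consist of the signals of $N^M$ in $D$ and the signals of $N^m$ outside $D$. Let $\rho(t)$ be the first point of $\tilde N$ strictly after $t$.

Condition on the path of $X$, so that $D$ is a fixed Borel set. By (F1), $\rho(t)$ has law $\Pi(t,\cdot)$ and is independent of both signal processes up to time $t$. The map $\rho$ is a right-continuous step function, and $\Pi(t,\cdot)$ is right-continuous in total variation. Approximating $S_n$ from above by dyadic stopping times, we find that $\rho_n=\rho(S_n)$ has law $\Pi(S_n,\cdot)$ given $\sG_n\vee\sigma(X)$. Put $w_n=v(S_n,X_{S_n})$. By \eqref{eq:v} and the Markov property,
\[
e^{-rS_n}w_n=\E[e^{-r\rho_n}\hat v(\rho_n,X_{\rho_n})|\sF_n].
\]
On the $\sF_n$-measurable event $\{S_n\in\tilde N\}$ we have $\rho_{n-1}=S_n$, and off it we have $\rho_{n-1}=\rho_n$. Hence
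\[
w_{n-1}=\E\big[\beta_n\big(\hat v(S_n,X_{S_n})\1_{\{S_n\in\tilde N\}}+w_n\1_{\{S_n\notin\tilde N\}}\big)\big|\sF_{n-1}\big].
\]
If $S_n\in D$, the term multiplying $\beta_n$ is $l(X_{S_n})$ when $\xi_n=1$ and $w_n$ otherwise. If $S_n\notin D$, it is $w_n\wedge u(X_{S_n})$ when $\zeta_n=1$ and $w_n$ otherwise. Since $l\le u$, it equals $\Phi_n(w_n)$ in every case. The result follows from the uniqueness in Lemma~\ref{lem:rec}.
\end{proof}

\subsection{From equivalence to independent increments}

In Lemmas~\ref{lem:homog}--\ref{lem:balance} we make the following assumption.

\begin{assumption}\label{ass:eq}
$N$ and $N'$ are signal processes with $v^I_N(l,u)=v^C_{N'}(l,u)$ for every ordered pair of $C^\infty$ functions.
\end{assumption}

By the \emph{two models} we mean the independent constraint based on $N$ and the common constraint based on $N'$. The first step uses rapidly oscillating payoffs to remove $X$ from the problem.

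\begin{lemma}\label{lem:homog}
Let $f,g\in C^2[0,1]$ be convex, with $f(1)=g(0)=0$ and $-\frac12\le f'\le0\le g'\le\frac12$. Then
\begin{equation}\label{eq:homog}
w_{n-1}=\E\big[\beta_n\big(w_n+\xi_nf(w_n)-\zeta_ng(w_n)\big)\big|\sG_{n-1}\big]
\end{equation}
has a unique $(\sG_n)$-adapted $[0,1]$-valued solution, and $w_0$ is the same in the two models.
\end{lemma}

\begin{proof}
We first extend Assumption~\ref{ass:eq} to all ordered pairs. Extend such a pair by zero to $\R$ and mollify it. This gives smooth ordered pairs which converge to it almost everywhere. Each $X_{S_n}$ has a density, so by \eqref{eq:stab} the values converge in both models.

For $\theta\in[0,1)$ let
\[
\bar l(\theta)=\int_0^1\1_{\{-f'(s)>\theta\}}\,ds,\qquad \bar u(\theta)=\int_0^1\1_{\{g'(s)<1-\theta\}}\,ds,
\]
and extend these functions with period one. We have $\bar u=1$ on $[0,\frac12)$ and $\bar l=0$ on $[\frac12,1)$, so $\bar l\le\bar u$. By convexity, for $w\in[0,1]$,
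\[
(\bar l(\theta)-w)^+=\int_w^1\1_{\{-f'(s)>\theta\}}\,ds,\qquad (w-\bar u(\theta))^+=\int_0^w\1_{\{g'(s)\ge1-\theta\}}\,ds.
\]
The averages of these expressions over $\theta\in[0,1)$ are $f(w)$ and $g(w)$. Put
\[
\phi_n(w,\theta)=w+\xi_n(\bar l(\theta)-w)^+-\zeta_n(w-\bar u(\theta))^+.
\]
Then \eqref{eq:homog} is \eqref{eq:rec} with $\Psi_n(w)=\int_0^1\phi_n(w,\theta)\,d\theta$, so Lemma~\ref{lem:rec} provides its unique solution $w$.

Now consider the ordered pair $l(y)=\bar l(jy)$, $u(y)=\bar u(jy)$. By \eqref{eq:additive},
\[
\E[\Phi_n(w_n)|\sF_{n-1}\vee\sG_\infty]=\int\phi_n(w_n,jz)\,p_{S_n-S_{n-1}}(X_{S_{n-1}},z)\,dz.
\]
For a bounded function $\phi$ of period one, $\phi(j\,\cdot)$ tends to $\int_0^1\phi$ weak$^*$ in $L^\infty(\R)$ (Fej\'er's lemma). So the right-hand side tends boundedly to $\Psi_n(w_n)$ as $j\to\infty$. Apply \eqref{eq:stab} to the recursion for this game, with $w$ as the comparison sequence, and let $j\to\infty$ and then $k\to\infty$. In each model the values converge to $w_0$. The values agree for every $j$, and hence so do the limits.
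\end{proof}

We shall perturb \eqref{eq:homog} around $f(w)=(1-w)/4$, $g(w)=w/4$. This choice describes a game in which each signal lets its owner win with probability $\frac14$.

Let $\mathcal B$ be the Banach space of $(\sG_n)$-adapted sequences $z$ with $\sup_n\|z_n\|_\infty<\infty$. Products and functions of sequences are taken termwise. For $n\ge1$ put $\kappa_n=1-(\xi_n+\zeta_n)/4\in\{\frac12,\frac34\}$, and define
\[
(\Res z)_n=\E\Big[\sum_{k>n}e^{-r(S_k-S_n)}\Big(\prod_{n<i<k}\kappa_i\Big)z_k\,\Big|\,\sG_n\Big].
\]
Then $\Res$ is a positive operator on $\mathcal B$ of norm at most $4$, and $y=\Res z$ is the only solution in $\mathcal B$ of
\begin{equation}\label{eq:linear}
y_{n-1}=\E[\beta_n(\kappa_ny_n+z_n)|\sG_{n-1}].
\end{equation}
The discounted winning probabilities of the two players are
\[
P=\tfrac14\Res\xi,\qquad Q=\tfrac14\Res\zeta.
\]
Each player has infinitely many signals, so $P_n,Q_n>0$. Also $P+Q=\Res(1-\kappa)\le1$, by telescoping. Hence $0<P_n<1$ almost surely. Under a common constraint $P=Q$. Our aim is to show that $P=Q$ in the independent model too.

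Let $\mathcal D$ be the vector space of pairs $d=(d^M,d^m)$ of $C^\infty$ functions on $\R$ with $d^M(1)=d^m(0)=0$. For $w\in\mathcal B$ write $d(w)=\xi\,d^M(w)+\zeta\,d^m(w)$, and define $d'(w)$ in the same way from the derivatives.

\begin{lemma}\label{lem:variation}
For all $d,\tilde d\in\mathcal D$, each of the numbers
\begin{equation}\label{eq:variations}
\big(\Res[d(P)]\big)_0,\qquad \Big(\Res\big[d'(P)\,\Res[\tilde d(P)]+\tilde d'(P)\,\Res[d(P)]\big]\Big)_0
\end{equation}
is the same in the two models.
\end{lemma}

\begin{proof}
Consider the cone of those $d\in\mathcal D$ for which $d^M$ is convex and $d^m$ is concave on $[0,1]$. It contains $((1-w)^2,-w^2)$, and adding a large multiple of this element moves any element of $\mathcal D$ into the cone. So the cone spans $\mathcal D$. The expressions in \eqref{eq:variations} are linear and bilinear respectively, so we may assume that $d$ and $\tilde d$ lie in the cone.

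For small $s,t\ge0$, the functions
\[
f=(1-w)/4+sd^M+t\tilde d^M,\qquad g=w/4-sd^m-t\tilde d^m
\]
satisfy the hypotheses of Lemma~\ref{lem:homog}. By \eqref{eq:linear}, the solution of \eqref{eq:homog} satisfies
\begin{equation}\label{eq:implicit}
w=P+\Res[s\,d(w)+t\,\tilde d(w)].
\end{equation}
By Taylor's theorem, composition with a smooth function is a smooth map of $\mathcal B$. At $s=t=0$ the right-hand side of \eqref{eq:implicit} does not depend on $w$. The implicit function theorem therefore gives, for all $(s,t)$ near the origin of $\R^2$, a solution $w^{s,t}$ which is smooth in $(s,t)$ and is the only solution near $P$. The $[0,1]$-valued solution of \eqref{eq:homog} is within $O(s+t)$ of $P$ by \eqref{eq:implicit}, so it equals $w^{s,t}$.

By Lemma~\ref{lem:homog}, the smooth functions $(s,t)\mapsto w_0^{s,t}$ of the two models agree for small $s,t\ge0$. Hence so do their derivatives at the origin. Differentiating \eqref{eq:implicit} shows that $\partial_sw_0$ and $\partial_s\partial_tw_0$ at the origin are the two numbers in \eqref{eq:variations}.
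\end{proof}

The choice $\tilde d=(0,1)$ would bring $Q$ into \eqref{eq:variations}. It is not in $\mathcal D$, because non-negative payoffs force $g(0)=0$. The next proof reaches it by approximation.

\begin{lemma}\label{lem:balance}
In the independent model $P=Q$, and
\begin{equation}\label{eq:balance}
\E[e^{-rS_n}(\xi_n-\zeta_n)|\sG_{n-1}]=0,\qquad n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Step 1: We show that in either model, for $c\in(0,1)$,
\begin{equation}\label{eq:occupation}
\Res\1_{\{P>c\}}\le8P/c.
\end{equation}
Let $\psi(w)=w\wedge(c/2)$. This function is non-decreasing and concave, and $\psi(aw)\ge a\psi(w)$ for $a\in[0,1]$ and $w\ge0$. If $P_n>c$ then $\psi(\kappa_nP_n)=c/2\ge\kappa_n\psi(P_n)+c/8$. Since $P_{n-1}\ge\E[\beta_n\kappa_nP_n|\sG_{n-1}]$, Jensen's inequality gives
\[
\psi(P_{n-1})\ge\E[\beta_n\psi(\kappa_nP_n)|\sG_{n-1}]\ge\E\big[\beta_n\big(\kappa_n\psi(P_n)+\tfrac c8\1_{\{P_n>c\}}\big)\big|\sG_{n-1}\big].
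\]
Iterating gives $P\ge\psi(P)\ge\frac c8\Res\1_{\{P>c\}}$.

Step 2: Write $\langle z\rangle=(\Res[(\xi+\zeta)z])_0$. This is the integral of $z$ against a finite measure on $\{1,2,\dots\}\times\Omega$. Let $h\in C_c^\infty(0,1)$, and apply Lemma~\ref{lem:variation} with $d=(h,h)$ and $\tilde d=(0,1-e^{-jw})$. The first number in \eqref{eq:variations} is $\langle h(P)\rangle$. The second is
\[
\big\langle h'(P)\,\Res[\zeta(1-e^{-jP})]\big\rangle+\Big(\Res\big[\zeta\,je^{-jP}\,\Res[(\xi+\zeta)h(P)]\big]\Big)_0.
\]
Let $j\to\infty$. Since $P>0$, the first term tends to $4\langle h'(P)Q\rangle$ by dominated convergence. By \eqref{eq:occupation}, $|\Res[(\xi+\zeta)h(P)]|$ is at most a constant multiple of $P$. As $jPe^{-jP}\to0$ boundedly, the second term tends to zero.

Thus $\langle h(P)\rangle$ and $\langle h'(P)Q\rangle$ are the same in the two models. Replacing $h(w)$ by $wh'(w)$ in the first of these, we see that $\langle h'(P)(Q-P)\rangle$ is the same in the two models. In the common model it is zero.

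Step 3: We now work in the independent model. By Step 2, the finite signed measure $\chi(B)=\langle\1_B(P)(Q-P)\rangle$ on $(0,1)$ has zero distributional derivative. It is therefore a multiple of Lebesgue measure.

Exchanging $N^M$ and $N^m$ preserves their joint law, leaves $S$, $\kappa$ and $\xi+\zeta$ unchanged, and exchanges $P$ and $Q$. So the total mass $\langle Q-P\rangle$ of $\chi$ is zero, and $\chi=0$. It follows that $\langle P(Q-P)\rangle=0$, and by the same symmetry $\langle Q(P-Q)\rangle=0$. Adding these gives $\langle(P-Q)^2\rangle=0$.

The weights defining $\langle\cdot\rangle$ are strictly positive, so $P_n=Q_n$ almost surely for $n\ge1$. Also $P_0=Q_0$ by symmetry. Subtracting the equations \eqref{eq:linear} for $P$ and $Q$ gives \eqref{eq:balance}.
\end{proof}

Equation \eqref{eq:balance} gives information only at signal times and for one discount rate. Because the two copies are independent, this is enough.

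\begin{proposition}\label{prop:compensator}
If \eqref{eq:balance} holds under the independent constraint based on $N$, then $N$ has independent increments.
\end{proposition}

\begin{proof}
Let $V_t=\int_{(0,t]}e^{-rs}\,dN_s$, and define $V^M$ and $V^m$ likewise. By \eqref{eq:balance}, $\Delta_n=V^M_{S_n}-V^m_{S_n}$ is a $(\sG_n)$-martingale. Fix $t>0$.

Step 1: We show that $\E[N_t]<\infty$. Choose an integer $k$ with $\Prob(N_t<k)>0$, and let $\nu$ be the first $n$ such that $S_n>t$ or $N^m_{S_n}\ge k$. Optional stopping at $\nu\wedge n$ and monotone convergence give $\E[V^M_{S_\nu}]=\E[V^m_{S_\nu}]\le k$. On $\{N^m_t<k\}$ we have $S_\nu>t$. By independence, $e^{-rt}\E[N_t]\,\Prob(N_t<k)\le k$.

Step 2: Put $\bar V_s=V_s-\E[V_s]$. We show that for $\Lambda$-almost every $s\le t$,
\begin{equation}\label{eq:almost}
\big|\E[\bar V_t-\bar V_s|\sH_s]\big|\le2e^{-rt}\quad\text{a.s.}
\end{equation}
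Now let $\nu$ be the first $n$ with $S_n>t$. The martingale $\Delta_{n\wedge\nu}$ is dominated by the integrable variable $N^M_t+N^m_t+1$, and $|\Delta_\nu-(V^M_t-V^m_t)|\le e^{-rt}$. Fix $k\ge1$, put $T=T^M_k$, and define the stopping index $\mu$ by $S_\mu=T$. On $\{T\le t\}$, optional stopping gives
\[
\big|\E[V^M_t-V^M_T|\sG_\mu]-\E[V^m_t-V^m_T|\sG_\mu]\big|\le e^{-rt}.
\]
The $\sigma$-field $\sG_\mu$ is generated by $T^M_1,\dots,T^M_k$ and the path of $N^m$ up to $T$. By independence, the first conditional expectation is a function of $N^M$ alone. The second equals $\varphi(T,N^m)$, where $\varphi(s,N)$ is a jointly measurable version of $\E[V_t-V_s|\sH_s]$.

Freeze $N^M$ and apply Fubini's theorem. For almost every $s\le t$ under the law of $T_k$, the variable $\varphi(s,N)$ lies almost surely in a deterministic interval of length $2e^{-rt}$. It is then within $2e^{-rt}$ of its mean, which is \eqref{eq:almost}. As $k$ was arbitrary, the claim follows.

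Step 3: We extend \eqref{eq:almost} to every $s\le t$. Let $G\subseteq[0,t]$ be the set of times at which it holds. Then $0\in G$, and $[0,t]\setminus G$ is $\Lambda$-null. Given $s\le t$, let $s_*=\sup(G\cap[0,s])$. If $s_*\in G$, set $s_j=s_*$ for all $j$. Otherwise choose $s_j\in G$ increasing to $s_*$. In both cases $\bigcap_j(s_j,s]$ is disjoint from $G$, so $\E[N_s-N_{s_j}]\to0$.

Write an event $F\in\sH_s$ as $\{N_{\cdot\wedge s}\in B\}$, and put $F_j=\{N_{\cdot\wedge s_j}\in B\}\in\sH_{s_j}$. Then $\Prob(F\triangle F_j)\to0$ and $\bar V_{s_j}\to\bar V_s$ in $L^1$. Passing to the limit in $|\E[(\bar V_t-\bar V_{s_j})\1_{F_j}]|\le2e^{-rt}\Prob(F_j)$ proves \eqref{eq:almost} at $s$.

Step 4: For $s\le s'\le t$, two applications of \eqref{eq:almost} give $|\E[\bar V_{s'}-\bar V_s|\sH_s]|\le4e^{-rt}$. Letting $t\to\infty$ shows that $\bar V$ is a martingale. Hence so is $N_t-\E[N_t]=\int_{(0,t]}e^{rs}\,d\bar V_s$, and (F2) applies.
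\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:X} holds, and let $N$ be any signal process. Then the following are equivalent.
\begin{enumerate}
\item $N$ has independent increments.
\item $v^I_N(l,u)=v^C_N(l,u)$ for every ordered payoff pair.
\item There is a signal process $N'$ such that $v^I_N(l,u)=v^C_{N'}(l,u)$ for every ordered pair of $C^\infty$ functions.
\end{enumerate}
Moreover, if these conditions hold and $(l,u)$ is ordered, then the same rules form a saddle point under both constraints. With $v$ as in Proposition~\ref{prop:suff}, the \textsc{sup} player stops at their first signal with $l(X_t)>v(t,X_t)$, and the \textsc{inf} player at their first signal with $u(X_t)<v(t,X_t)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} and Lemma~\ref{lem:value} show that 1 implies 2 and the final statement. Clearly 2 implies 3. Lemma~\ref{lem:balance} and Proposition~\ref{prop:compensator} show that 3 implies 1.
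\end{proof}

\begin{remark}
If $N$ has no fixed signal times, then by (F1) the conditions say that $N$ is Poisson. If $N$ has stationary increments, they say that it is Poisson with constant rate, which is the model of \cite{HLW}. Some randomness in $X$ is needed: if $X$ is constant and $l\le u$, then both values equal $l(x)\E[e^{-rT_1}]$ for every $N$.
\end{remark}

\section{Bounds when the constraints are not equivalent}\label{sec:bounds}

Suppose that a player takes a strategy which is optimal under the common constraint and runs it on their own signals under the independent constraint. The next lemma bounds what this guarantees.

\begin{lemma}\label{lem:decouple}
Let $(F,G)$ be either $(L,U)$ or $(1-U,1-L)$. Under the common constraint, let $\gamma=\gamma(X,N)$ be a strategy and let $Z=Z(X,N)$ take values in $[0,1]$. Suppose that
\begin{equation}\label{eq:certificate}
Z\le F_\gamma,\qquad \E[Z|\sF_n]\le G_{T_n}\ \text{ on }\{T_n<\gamma\},\quad n\ge1.
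\end{equation}
Under the independent constraint, label the players $1$ and $2$ in either order, and put $\gamma^i=\gamma(X,N^i)$. Then, for every strategy $\rho$ of player $2$,
\[
\E\big[F_{\gamma^1}\1_{\{\gamma^1\le\rho\}}+G_\rho\1_{\{\rho<\gamma^1\}}\big]\ge\tfrac12(\E[Z])^2.
\]
\end{lemma}

\begin{proof}
Put $Z^i=Z(X,N^i)$. Let $\sF^2_n$ be generated by $X$ and $N^2$ up to time $T^2_n$. The event $\{\rho=T^2_n<\gamma^1\wedge\gamma^2\}$ belongs to $\sF^2_n\vee\sigma(N^1)$. Since $N^1$ is independent of $(X,N^2)$, we have $\E[Z^2|\sF_n^2\vee\sigma(N^1)]=\E[Z^2|\sF_n^2]$, and this is at most $G_{T^2_n}$ on that event. Summing over $n$, we see that the expectation in the statement is at least
\[
\E\big[Z^1\1_{\{\gamma^1\le\rho\}}+Z^2\1_{\{\rho<\gamma^1\wedge\gamma^2\}}\big]\ge\E\big[Z^1Z^2\1_{\{\gamma^1\le\gamma^2\}}\big]\ge\tfrac12\E[Z^1Z^2].
\]
The first inequality holds because the two events on the left cover $\{\gamma^1\le\gamma^2\}$. The second holds by symmetry. Given $X$, the variables $Z^1$ and $Z^2$ are independent and identically distributed. Hence $\E[Z^1Z^2]=\E[(\E[Z|X])^2]\ge(\E[Z])^2$.
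\end{proof}

We obtain $Z$ from a multiplicative Doob decomposition of the value process. Jamshidian \cite{Jam} used such a decomposition in the duality theory of optimal stopping.

\begin{theorem}\label{thm:bounds}
For every signal process and every payoff pair, ordered or not,
\begin{equation}\label{eq:region}
\tfrac12(v^C)^2\le v^I\le1-\tfrac12(1-v^C)^2.
\end{equation}
In particular $|v^C-v^I|\le\frac12$.
\end{theorem}

\begin{proof}
Take $w$, $\nu^*$ and $\mu^*$ from Lemma~\ref{lem:value} under the common constraint. Put $Y_n=e^{-rT_n}w_n$ and $\hat Y_n=e^{-rT_n}\Phi_n(w_n)$, so that $Y_n=\E[\hat Y_{n+1}|\sF_n]$.

For $1\le n<\nu^*$ we have $\hat Y_n=Y_n\wedge U_{T_n}$. With the convention $0/0=1$, set
\[
Z_0=v^C,\qquad Z_n=\hat Y_n\prod_{i=1}^{n-1}\frac{\hat Y_i}{Y_i}\quad(1\le n\le\nu^*),
\]
and keep the sequence constant after $\nu^*$. It is a martingale, and each factor in the product lies in $[0,1]$. Its limit $Z$ has mean $v^C$. We have $Z_n\le U_{T_n}$ for $1\le n<\nu^*$. Also $Z\le\hat Y_{\nu^*}=L_{T_{\nu^*}}$ if $\nu^*<\infty$, and $Z=0$ otherwise. So \eqref{eq:certificate} holds with $\gamma=T_{\nu^*}$ and $(F,G)=(L,U)$. Lemma~\ref{lem:decouple}, with the \textsc{sup} player as player 1, gives the lower bound.

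For the upper bound we may assume that $l\le u$. Indeed, replacing $u$ by $u\vee l$ leaves $\Phi_n$ unchanged under the common constraint, and cannot decrease $v^I$. For $1\le n<\mu^*$ we have $\hat Y_n=Y_n\vee L_{T_n}$, and $\hat Y_{\mu^*}=U_{T_{\mu^*}}$ if $\mu^*<\infty$. Set
\[
Z_0=1-v^C,\qquad Z_n=(1-\hat Y_n)\prod_{i=1}^{n-1}\frac{1-\hat Y_i}{1-Y_i}\quad(1\le n\le\mu^*),
\]
and keep the sequence constant after $\mu^*$. As before it is a $[0,1]$-valued martingale. Its limit satisfies \eqref{eq:certificate} with $\gamma=T_{\mu^*}$ and $(F,G)=(1-U,1-L)$, where now $F_\infty=1$. By the order condition,
\[
1-R(\tau,\sigma)\ge(1-U_\sigma)\1_{\{\sigma\le\tau\}}+(1-L_\tau)\1_{\{\tau<\sigma\}}.
\]
Lemma~\ref{lem:decouple}, with the \textsc{inf} player as player 1, gives $1-v^I\ge\frac12(1-v^C)^2$.
\end{proof}

\section{An extremal example and a counterexample}\label{sec:examples}

\subsection{The bounds are sharp: an example}\label{ssec:race}

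For disjoint Borel sets $A,B\subseteq\sX$, we call the ordered pair $l=\1_A$, $u=1-\1_B$ a \emph{race}. Let $\eta^M_A$ be the first signal of $N^M$ at which $X\in A$, and let $\eta^m_B$ be the first signal of $N^m$ at which $X\in B$. For all strategies $\tau$ and $\sigma$ we have, path by path,
\begin{equation}\label{eq:race}
R(\tau,\eta^m_B)\le R(\eta^M_A,\eta^m_B)=e^{-r\eta^M_A}\1_{\{\eta^M_A<\eta^m_B\}}\le R(\eta^M_A,\sigma).
\end{equation}
Indeed, the left-hand side vanishes unless $\eta_A^M\le\tau\le\eta_B^m$, and stopping at $\sigma<\eta^M_A\wedge\eta^m_B$ costs the \textsc{inf} player $e^{-r\sigma}$. So $(\eta^M_A,\eta^m_B)$ is a saddle point.

\begin{proposition}\label{prop:sharp}
Fix $X$, $x$ and $r$ as in Assumption~\ref{ass:X}. As $N$ ranges over signal processes and $(l,u)$ over races, the pairs $(v^C,v^I)$ are dense in the subset of $[0,1]^2$ defined by \eqref{eq:region}.
\end{proposition}

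\begin{proof}
Fix $n\ge1$ and $\epsilon\in(0,1)$. There are times $0<t_0<\dots<t_{2n+1}<\epsilon$ and radii $0<a_0<\dots<a_{2n+2}=1$ such that
\[
\Prob(X_{t_i}\in E_i)>1-\epsilon,\qquad E_i=\{y\in\sX:a_i<|y-x|\le a_{i+1}\}.
\]
To find them, work downwards in $i$. First choose $t_i$ small, using the continuity of $X$ at time zero. Then choose $a_i$ small, using $\Prob(X_{t_i}=x)=0$.

Let $A$ be the union of the $E_i$ with $i$ odd, and $B$ the union of those with $i$ even. Given a random set $\mathcal I\subseteq\{0,\dots,2n+1\}$, let $N$ have signals at $t_i$ for $i\in\mathcal I$, and at $k/\epsilon$ for $k\ge1$. By \eqref{eq:race}, as $\epsilon\downarrow0$ the value tends to the probability that $\mathcal I^M$ contains an odd index smaller than every even index in $\mathcal I^m$. Here $\mathcal I^M$ and $\mathcal I^m$ are equal under the common constraint, and independent under the independent constraint.

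Fix $q\in[0,1]$. First let $\mathcal I=\{0\}$ with probability $1-q$, and $\mathcal I=\{2i-1,2i\}$ with probability $q/n$ for each $1\le i\le n$. The limiting pair of values is $(q,\frac{n+1}{2n}q^2)$. Next let $\mathcal I=\{1\}$ with probability $q$, and $\mathcal I=\{2i,2i+1\}$ with probability $(1-q)/n$ for each $1\le i\le n$. The limiting pair is $(q,1-\frac{n+1}{2n}(1-q)^2)$.

For mixtures of these two laws the first coordinate remains $q$. The second is continuous in the mixing weight, so it takes every intermediate value. Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{Common values do not identify Poisson signals: a counterexample}\label{ssec:fake}

Let $X$ solve $dX_t=-X_t\,dt+\sqrt{1-X_t^2}\,dW_t$ on $(-1,1)$. This is one coordinate of Brownian motion on the unit sphere in $\R^3$, and it satisfies Assumption~\ref{ass:X}. Its semigroup multiplies the $k$th Legendre polynomial by $e^{-k(k+1)t/2}$.

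Put $z_{-1}=1$ and $z_k=1+r+k(k+1)/2$ for $k\ge0$. As in the proof of the M\"untz--Sz\'asz theorem, the condition $\sum1/z_k<\infty$ allows us to define
\[
\hat\psi(z)=\frac1{(1+z)^2}\prod_{k\ge-1}\frac{z_k-z}{z_k+z},\qquad\operatorname{Re}z\ge0.
\]
This function is analytic, real on the real axis and bounded in modulus by $|1+z|^{-2}$. By the Paley--Wiener theorem it is the Laplace transform of a non-zero real function $\psi$ on $(0,\infty)$, and Fourier inversion gives $|\psi|\le\frac12$. Since $\hat\psi(1)=0$, the function $\varphi(t)=e^{-t}(1+\psi(t))$ is a positive probability density.

Let $N'$ be the renewal process whose interarrival times have density $\varphi$, and let $N$ be a Poisson process of rate one. Consider the kernel
\[
K(y,dz)=\int_0^\infty e^{-rt}p_t(y,z)\varphi(t)\,dt\,dz.
\]
It multiplies the $k$th Legendre polynomial by $1/z_k+\hat\psi(z_k)=1/z_k$. So does the kernel obtained on replacing $\varphi(t)$ by $e^{-t}$. A finite measure on $[-1,1]$ is determined by its integrals of polynomials, so the two kernels are equal.

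Under a common renewal constraint, \eqref{eq:rec} is solved by $w_n=v(X_{T_n})$, where $v$ is the fixed point of the contraction $v\mapsto K(l\vee(v\wedge u))$. Therefore $v^C_{N'}(l,u)=v^C_N(l,u)$ for every payoff pair and every starting point.

However, $N'$ does not have independent increments. Otherwise it would be both Poisson and renewal, so that $\varphi$ would be exponential, and the case $k=0$ above would force the rate to be one and $\psi$ to vanish. Thus the values of common games cannot distinguish $N'$ from a Poisson process. Nevertheless, by Theorem~\ref{thm:main}, $v^I_{N'}\ne v^C_{N'}$ for some smooth ordered pair. The example also shows that the process $N'$ in condition 3 of that theorem need not have the law of $N$.

\appendix

\section{An alternative convention: private signals}\label{app:private}

Under the independent constraint one may prefer to let each player's strategy depend only on $X$ and on that player's own signals. We call this the game with \emph{private signals}. The strategies in the proof of Theorem~\ref{thm:bounds} are of this kind, so its upper and lower values both satisfy the bounds \eqref{eq:region}. By \eqref{eq:race}, a race has value $v^I$ whether signals are private or not.

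For Brownian motion the characterisation also carries over. The proof recovers measures in time from the heat kernel. Section~\ref{ssec:fake} shows that this cannot be done for every diffusion, and we do not know whether the result holds for all $X$ in Assumption~\ref{ass:X}.

\begin{theorem}\label{thm:private}
Suppose that $X$ is Brownian motion. Then the following are equivalent.
\begin{enumerate}
\item $N$ has independent increments.
\item For every ordered pair, the game with private signals has a value, and it equals $v^C_N$.
\item $v^I_N=v^C_N$ for every race.
\end{enumerate}
\end{theorem}

\begin{proof}
The saddle point in Theorem~\ref{thm:main} uses only private information, so 1 implies 2. By \eqref{eq:race}, 2 implies 3. Assume 3.

Step 1: For Borel functions $a,b\ge0$ with $a+b\le1$, consider
\begin{equation}\label{eq:ab}
\E\Big[\sum_{n\ge1}e^{-rS_n}\xi_na(X_{S_n})\prod_{i=1}^{n-1}\big(1-\xi_ia(X_{S_i})-\zeta_ib(X_{S_i})\big)\Big].
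\end{equation}
If $a=\1_A$ and $b=\1_B$, this is the value of the race. For continuous $a$ and $b$, define the disjoint sets $A_j=\{y:\operatorname{frac}(jy)<a(y)\}$ and $B_j=\{y:\operatorname{frac}(jy)\ge1-b(y)\}$. Their indicators converge weak$^*$ to $a$ and $b$, and so products of them in distinct variables also converge weak$^*$. Given the signals, $(X_{S_1},\dots,X_{S_n})$ has a density. The terms with $n>k$ in \eqref{eq:ab} sum to at most $e^{-rS_k}$. Hence \eqref{eq:ab} is the same under both constraints for continuous $a$ and $b$.

Let $\alpha$ and $c$ be continuous, with $0\le\alpha\le1$ and $0<\inf c\le\sup c<1$. Take $a=\epsilon\alpha$ and $b=1-c$, divide by $\epsilon$ and let $\epsilon\downarrow0$. By monotone convergence, and the independence of $N^M$ and $(X,N^m)$ under the independent constraint,
\begin{equation}\label{eq:first}
\E\sum_{n\ge0}e^{-rT_{n+1}}\alpha(X_{T_{n+1}})\prod_{i=1}^nc(X_{T_i})=\E\sum_{n\ge0}\int_{(T_n,T_{n+1}]}e^{-rt}\alpha(X_t)\prod_{i=1}^nc(X_{T_i})\,\Lambda(dt).
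\end{equation}
For $\alpha=1$ and $c=\frac12$, the left-hand side is at most $2$. The right-hand side is at least $e^{-rt}\E[2^{-N_t}]\E[N_t]$ for each $t$. So $\E[N_t]<\infty$.

Step 2: Fix $n\ge0$. Let $\Xi^C_n$ be the law of $(T_i-T_{i-1})_{1\le i\le n+1}$, and let
\[
\Xi^I_n(\cdot)=\E\int_{(T_n,T_{n+1}]}\1_{\{(T_1-T_0,\dots,T_n-T_{n-1},\,t-T_n)\in\,\cdot\,\}}\,\Lambda(dt).
\]
Write $|\cdot|$ for the $\ell^1$ norm on $\R^{n+1}$. By Step 1, both measures integrate $e^{-r|s|}$. For $\bullet\in\{C,I\}$ put
\[
H^\bullet(z)=\int\prod_{i=1}^{n+1}k_{s_i}(z_i)\,\Xi^\bullet_n(ds),\qquad k_s(y)=(2\pi s)^{-1/2}e^{-rs-y^2/(2s)}.
\]
These functions are integrable and even in each coordinate. They are continuous where no coordinate vanishes, since $k_s(y)\le e^{-rs}/|y|$. Let $H=H^C-H^I$.

Replace $c$ by $\theta c$ in \eqref{eq:first}, where $0<\theta\le1$, and compare the coefficients of $\theta^n$. With $x_0=x$, this gives
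\[
\int H(x_1-x_0,\dots,x_{n+1}-x_n)\,c(x_1)\cdots c(x_n)\,\alpha(x_{n+1})\,dx_1\cdots dx_{n+1}=0.
\]
The admissible $c$ form an open subset of $C_b(\R)$. By polarisation, the symmetrisation of the kernel in $x_1,\dots,x_n$ vanishes almost everywhere.

For $z\in(0,\infty)^{n+1}$ take $x_i=x+z_1+\dots+z_i$. For a permutation $\pi$ of $\{0,\dots,n+1\}$ which fixes $0$ and $n+1$, put $z^\pi_i=|x_{\pi(i)}-x_{\pi(i-1)}|$. By continuity,
\begin{equation}\label{eq:sym}
\sum_\pi H(z^\pi)=0\qquad\text{for all }z\in(0,\infty)^{n+1}.
\end{equation}

Step 3: We remove the symmetrisation. Suppose that $\min_iz_i\ge\varrho\ge1$. Then $\min_iz_i^\pi\ge\varrho$ as well. If $\pi$ is not the identity, then the route $x_{\pi(0)},\dots,x_{\pi(n+1)}$ contains a backward step, so $|z^\pi|\ge|z|+2\varrho$. For $y\ge1$,
\[
k_s(y)\le(2\pi s)^{-1/2}e^{-1/(4s)}\,e^{-rs-y^2/(4s)}\le e^{-\sqrt r\,y}.
\]
Hence $H^C(z)\le e^{-\sqrt r|z|}$, and \eqref{eq:sym} gives $H^I(z)\le\sum_\pi H^C(z^\pi)\le n!\,e^{-\sqrt r|z|}$. Therefore
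\[
h_\varrho=\sup\{e^{\sqrt r|z|}|H(z)|:\min_iz_i\ge\varrho\}
\]
is finite. Isolating the identity permutation in \eqref{eq:sym} gives $h_\varrho\le n!\,e^{-2\sqrt r\varrho}h_\varrho$. So $h_\varrho=0$ for large $\varrho$.

In the variables $z_i^2/2$, the function $H^\bullet$ is the Laplace transform of the image of $\prod_i(2\pi s_i)^{-1/2}e^{-rs_i}\,\Xi_n^\bullet(ds)$ under $s\mapsto(1/s_i)_i$. The two transforms are finite and equal on a translated orthant. Hence $\Xi^C_n=\Xi^I_n$.

Step 4: Let $s<s'$ and $F\in\sH_s$. On $\{T_n<t\le T_{n+1}\}$, the quantity $\1_F\1_{(s,s']}(t)$ is a Borel function of $(T_1,\dots,T_n,t)$. Express this function in terms of increments, integrate it against $\Xi^C_n$ and against $\Xi^I_n$, and sum over $n$. This gives $\E[\1_F(N_{s'}-N_s)]=\Prob(F)\Lambda((s,s'])$, and (F2) yields 1.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
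Let $w^k$ solve \eqref{eq:rec} backwards from $w^k_k=0$. For $n\le k\le k'$, the Lipschitz property gives
\[
|w^k_n-w^{k'}_n|\le\E[e^{-r(S_k-S_n)}|\sF_n].
\]
This tends to zero almost surely as $k\to\infty$, so $w^k$ converges to a solution. The same bound holds for the difference of any two solutions, which gives uniqueness. If each $\Psi_n$ is $\sG_n$-measurable, then so is each $w^k_n$, by backward induction.

Finally, let $\delta_n$ be the $n$th summand in \eqref{eq:stab}, and put $e_n=\E[e^{-rS_n}|w_n-\tilde w_n|]$. Then $e_{n-1}\le e_n+\delta_n$ and $e_k\le\E[e^{-rS_k}]$, which proves \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
At $\nu^*$ we have $l_n>0$, and at $\mu^*$ we have $u_n<1$. So both rules are admissible. Put $\hat Y_0=w_0$, $\hat Y_n=e^{-rS_n}\Phi_n(w_n)$ and $\hat Y_\infty=\lim_n\hat Y_n=0$. Then $\E[\hat Y_{n+1}|\sF_n]=e^{-rS_n}w_n$.

For $1\le n<\nu^*$ we have $\Phi_n(w_n)=w_n\wedge u_n$, and at $\nu^*$ we have $\Phi_n(w_n)=l_n$. Hence $\hat Y_{n\wedge\nu^*}$ is a bounded submartingale, and for every strategy $S_\mu$ of the \textsc{inf} player,
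\[
w_0\le\E[\hat Y_{\nu^*\wedge\mu}]\le J(S_{\nu^*},S_\mu).
\]
For $1\le n<\mu^*$ we have $\Phi_n(w_n)=l_n\vee w_n$, and at $\mu^*$ we have $\Phi_n(w_n)=l_n\vee u_n$. Hence $\hat Y_{n\wedge\mu^*}$ is a bounded supermartingale, and for every strategy $S_\nu$ of the \textsc{sup} player,
\[
w_0\ge\E[\hat Y_{\nu\wedge\mu^*}]\ge J(S_\nu,S_{\mu^*}).\qedhere
\]
\end{proof}

\end{document}
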